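# INTEGRAL MATCHING WITHOUT INTERPOLATION: IDENTIFYING GENERIC POLYNOMIAL ODES, UP TO THE TIME UNIT, AT ALMOST EVERY SAMPLING STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solver-free estimators of ODE parameters are cheap, but their guarantees usually need samples dense enough to interpolate the trajectory. We show that interpolation is unnecessary. Integral matching applied to products of delayed observations gives a homogeneous linear system, solved by one singular value decomposition. Consider a polynomial ODE observed along one bounded trajectory of length $T$, with independent noise of known low-order moments. If no other direction of the library nearly commutes with the true field along the trajectory, the method recovers the field up to a scalar factor, the time unit, at the optimal rate $T^{-1/2}$. This holds for all sampling steps in any bounded range, outside a set of arbitrarily small measure, and needs no ergodicity or mixing. For almost every field of degree and dimension at least two, the hypothesis holds on every long bounded trajectory whose mean squared speed stays away from zero. For known Gaussian noise and aperiodic long-run motion, a second eigenvalue problem estimates the time unit consistently. We extend the rate to the partially observed Lorenz96 model, where seven adjacent, persistently excited sensors determine four equations, up to a common factor, with constants independent of the dimension.

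## 1 INTRODUCTION

Many dynamical systems are recorded for a long time, but slowly and with substantial noise. Between two samples the state may complete several oscillations, so that no smoother can recover its path. This paper asks whether the governing equations can still be found by linear algebra, without integrating a candidate model.

### 1.1 PROBLEM STATEMENT

The library $V$ is a linear space of polynomial vector fields of degree at most $d$ on $\mathbb R^n$, with $p=\dim V\ge2$. Polynomials and fields carry the Euclidean norm of their coefficients. For an unknown $f\in V$ and a fixed step $\Delta$, we observe one trajectory:

$$\dot x=f(x),\qquad y_m=x(m\Delta)+\xi_m,\qquad m=0,1,2,\dots\tag{1}$$

A horizon $T$ provides $M\approx T/\Delta$ samples. The $\xi_m$ are independent and centered, with $\mathbb E|\xi_m|^{2d}\le\sigma^{2d}$. We assume one of the following:

- **(N1)** Their moments up to order $d$ are known and do not depend on $m$.
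- **(N2)** Their coordinates are independent, and no monomial of the library contains a square. Their laws may then be unknown.

Time averages are weighted:

$$\langle h\rangle_T=\int_0^Tw_T(t)h(t)\,dt,\qquad w_T(t)=6t(T-t)/T^3,$$

with $w_T=0$ outside $[0,T]$. Write $[f,g]=Dg\,f-Df\,g$ for the Lie bracket. Our identifiability condition is that, for some $\lambda>0$,

$$\big\langle\,|[f,g](x)|^2\,\big\rangle_T\ \ge\ \lambda|g|^2\qquad\text{for all }g\in V\text{ orthogonal to }f.\tag{2}$$

**Note:** Multiplying $f$ by a scalar changes only the unit, or direction, of time. We first estimate the line $\mathbb Rf$. One known nonzero coefficient, as in any nondimensionalized model, then fixes $f$.

### 1.2 CONTRIBUTIONS

Our starting point is Integral Matching (Anonymous), which compares a collocation estimate of $\int f(x)\,dt$ with an interpolation of the data. That paper names two limitations: accuracy depends on the interpolation, and noise passing through a nonlinear $f$ creates a bias. We remove both for polynomial systems.

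1. **A parametric rate at coarse steps:** On a bounded trajectory satisfying (2), a linear estimator recovers $\mathbb Rf$ at rate $T^{-1/2}$, for all steps in a bounded range outside a set of small measure (Theorem 3.2). The rate, the exceptional steps and the unknown factor are all unavoidable (Proposition 3.3).

2. **The time unit:** If in addition the noise is Gaussian with known covariance and the long-run motion is aperiodic, the factor is estimated consistently, again without a solver (Theorem 3.4).

3. **Generic and benchmark systems:** For almost every $f$ with $n,d\ge2$, condition (2) holds on every long bounded trajectory with mean squared speed bounded below (Theorem 4.1). It also holds for typical trajectories near the classical Lorenz63 attractor (Corollary 4.2).

4. **Partially observed systems:** For Lorenz96 with bounded states and nondegenerate couplings, seven persistently excited sensors suffice to estimate four equations up to a common factor, whatever the dimension (Theorem 5.1).

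**Plan:** Section 2 reviews earlier work. Section 3 presents the algorithm and its guarantees, and Section 4 verifies their hypotheses. Section 5 treats partial observations.

## 2 BACKGROUND AND RELATED WORK

**Direct approaches** compare the data with solutions of candidate models, so they have no interpolation error. They require simulation and nonconvex optimization. McGoff, Mukherjee and Pillai (2015) survey their theory and stress how little is known for deterministic dynamics with observational noise. McGoff et al. (2015) prove consistency of maximum likelihood under ergodic assumptions. Wieck-Sosa and Shalizi (2026) identify dynamic models through random features.

**Surrogate methods** include gradient matching (Varah, 1982), sparse regression (Brunton et al., 2016), integral and weak forms (Dattner and Klaassen, 2015; Chen et al., 2017; Messenger and Bortz, 2021), and multistep schemes (Keller and Du, 2021). Their convergence theory lets the step tend to zero. Boullé et al. (2026) characterize identification from one exact, continuously observed solution.

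At a fixed step, linear systems suffer from aliasing (Phillips, 1973). The Koopman sampling theorem of Zeng et al. (2024) covers nonlinear systems sampled below a critical step. Aliasing can also be avoided by randomizing every sampling time (Shapiro and Silverman, 1960). Here the grid is regular, and there is no critical step.

### 2.1 MOMENT CONDITIONS FROM TIME INVARIANCE

The closest earlier work is Hansen and Scheinkman (1995). For a stationary Markov process, they derive moment conditions on pairs of observations that involve only the generator. These conditions do not see the time unit, and their ambiguity is governed by commuting operators. Our estimating equations are a deterministic, multi-time form of theirs. Botvinick-Greenhouse et al. (2025) also use the statistics of delayed observations for identification.

Three things are added here. Averaging over the step replaces stationarity and mixing, by a Fourier argument of the kind Kendall (1948) used for lattice points. An explicit finite family of test functions is shown to suffice. Analytic continuation in the step then carries identifiability from fine to coarse sampling, with a finite-sample bound. The unbiased correction of polynomials for noise is classical (Stefanski, 1989).

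## 3 ALGORITHM FOR FULLY OBSERVED SYSTEMS

We state the method for real signals $x_1,\dots,x_q$ satisfying

$$\dot x_i(t)=G_i(t)\cdot\theta,\qquad G_i(t),\ \theta\in\mathbb R^p,\tag{3}$$

given unbiased measurements $\hat x_{i,m},\hat G_{i,m}$ of $x_i(m\Delta),G_i(m\Delta)$. We append the exactly known signal $x_0=1$, with $G_0=0$.

For (1), take $q=n$ and an orthonormal basis $g^1,\dots,g^p$ of $V$. Then $G_i=(g_i^\alpha(x))_\alpha$, and $\theta$ is the coordinate vector of $f$. Put $\hat x_{i,m}=y_{m,i}$ and $\hat G_{i,m}=(\tilde g_i^\alpha(y_m))_\alpha$, where $\mathbb E\,\tilde g(z+\xi_m)=g(z)$. Under (N2), $\tilde g=g$. Under (N1), $\tilde g$ exists and is known, because $P\mapsto\mathbb EP(\cdot+\xi_m)$ is the identity plus a known map that lowers the degree.

Fix integers $k,r\ge1$, put $J=k(r+1)$, and define the lag vectors

$$\mathcal J=\big\{\big((r+1)(l-1)+e_l\big)_{l=1}^k:\ e\in\mathbb N^k,\ |e|:=\textstyle\sum_le_l\le r\big\}.$$

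Each has distinct entries in $[0,J)$. By Newton's forward difference formula, no nonzero polynomial of degree at most $r$ vanishes on $\mathcal J$.

---

**Algorithm 1** Delayed Integral Matching

1: **Input:** measurements $(\hat x_{i,m},\hat G_{i,m})$, step $\Delta$, horizon $T$, orders $k,r$

2: **for** $\mathbf i\in\{0,\dots,q\}^k$ and $\mathbf j\in\mathcal J$, append to the matrix $\hat A$ the row

$$\Delta\sum_mw_T(m\Delta)\sum_{l=1}^k\hat G_{i_l,\,m+j_l}\prod_{l'\ne l}\hat x_{i_{l'},\,m+j_{l'}}$$

3: **return** a unit vector $\hat v$ minimizing $|\hat A\hat v|$

---

Steps range over $(0,\bar\Delta]$, with $\bar\Delta$ arbitrary. The algorithm uses data up to time $T^+=T+J\bar\Delta$.

### 3.1 THEORETICAL FOUNDATIONS OF THE ALGORITHM

For delays $s=(s_1,\dots,s_k)$, set

$$H_{\mathbf i}(t,s)=\sum_{l}G_{i_l}(t+s_l)\prod_{l'\ne l}x_{i_{l'}}(t+s_{l'}),\qquad R_{\mathbf i}(s)=\langle H_{\mathbf i}(\cdot,s)\rangle_T.$$

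Let $A(\Delta)$ be the matrix with rows $R_{\mathbf i}(\Delta\mathbf j)$. It is the continuous-time counterpart of $\hat A$. By (3), $H_{\mathbf i}\cdot\theta$ is the time derivative of $\prod_lx_{i_l}(t+s_l)$. If all $|x_i|\le B$, integration by parts gives

$$|R_{\mathbf i}(s)\cdot\theta|\le B^k\int|w_T'|=3B^k/T.\tag{4}$$

So $\theta$ is nearly a null vector of $A(\Delta)$ at every step.

To exclude other null vectors, call $\Psi[x]=\prod_{l=1}^kx_{i_l}^{(e_l)}$ with $|e|\le r$ a *monomial of type* $(k,r)$. Superscripts denote time derivatives, and the signal $x_0$ allows fewer than $k$ factors. Define

$$D_v\Psi=\frac{d}{d\epsilon}\Psi[x+\epsilon\,G v]\Big|_{\epsilon=0},\qquad \mathcal N(v)=\max_{\Psi\text{ of type }(k,r)}|\langle D_v\Psi\rangle_T|,$$

where $(Gv)_i=G_i\cdot v$. The operator $D_v$ extends linearly to sums of monomials and obeys the product rule. Differentiating $R_{\mathbf i}$ in the delays gives

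$$\langle D_v\Psi\rangle_T=\partial_s^eR_{\mathbf i}(0)\cdot v.\tag{5}$$

### 3.2 RESOLUTION METHOD AND QUALITATIVE DISCUSSION

**Noise.** The factors of each product come from different sampling times. Their errors are independent, so the product is unbiased.

**Quadrature.** The Riemann sum in Algorithm 1 can be inaccurate on every short window. Its total error depends only on the frequencies $2\pi\ell/\Delta$, with $\ell$ a nonzero integer. By Plancherel's identity, a bounded signal can resonate with few values of $\Delta$.

**Cost.** For (1) we take $k=3d-1$ and $r=1$, so each product involves at most $6d-2$ consecutive samples. The rows are computed in parallel in one pass. For fixed $d$, the cost is linear in $M$ and polynomial in $n$.

### 3.3 THEORETICAL GUARANTEES AND ASYMPTOTIC BEHAVIOR

#### 3.3.1 Error bounds at a fixed step

Below, $C$ and $c$ denote positive constants that may change from line to line.

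**Proposition 3.1.** *Let $T\ge1$ and let (3) hold. Assume that:*

*a) the $x_i$ and $G_i$ are holomorphic and bounded by $B$ on the complex $\rho$-neighborhood of $[0,T^+]$;*

*b) the measurements are unbiased, have second moments at most $B^2$, and are independent for different $m$;*

*c) $|\theta|\ge1/B$, and $\mathcal N(v)\ge1/B$ for every unit $v\perp\theta$.*

*There are $C,\nu$, depending only on $p,q,k,r,B,\rho,\bar\Delta$, with the following property. For each $\eta\in(0,1)$, every $\Delta\in(0,\bar\Delta]$ outside a set of Lebesgue measure at most $\eta$ satisfies*

$$\mathbb E\sin^2\angle(\hat v,\theta)\le C\eta^{-\nu}/T.\tag{6}$$

*Proof.* By Cauchy's estimates, derivatives of any fixed order of $H_{\mathbf i}$ and $R_{\mathbf i}$ are bounded by $C$ at the real arguments used below.

*Step 1: $\hat A$ is close to $A(\Delta)$.* Since the lags are distinct, the rows of $\mathbb E\hat A$ are

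$$\Delta\sum_mw_T(m\Delta)H_{\mathbf i}(m\Delta,\Delta\mathbf j).$$

Lemma A.1, applied to $h(t,\delta)=H_{\mathbf i}(t,\delta\mathbf j)$, gives $\int_0^{\bar\Delta}\|\mathbb E\hat A-A(\Delta)\|^2d\Delta\le C/T$.

A row of $\hat A$ is a sum of at most $T/\Delta$ terms of bounded variance, with weights at most $3\Delta/(2T)$. Terms whose indices differ by at least $J$ are independent. Hence $\mathbb E\|\hat A-\mathbb E\hat A\|^2\le C/T$. By Markov's inequality, outside a set of steps of measure $\eta/2$,

$$\mathbb E\|\hat A-A(\Delta)\|^2\le C/(\eta T).\tag{7}$$

*Step 2: a lower bound at one small step.* Let $v\perp\theta$ be a unit vector. Choose $\mathbf i$ attaining $\mathcal N(v)$ in (5). For $\delta\le\min(1,\bar\Delta)$,

$$R_{\mathbf i}(\delta\mathbf j)\cdot v=\sum_{|e|\le r}\frac{\delta^{|e|}\,\partial^e_sR_{\mathbf i}(0)\cdot v}{e!}\,\mathbf j^e+O(\delta^{r+1}).$$

The sum is a polynomial in $\mathbf j$ of degree at most $r$, with one coefficient of modulus at least $c\delta^r$. The maximum modulus over $\mathcal J$ is a norm on such polynomials. Thus $|A(\delta)v|\ge c\delta^r-C\delta^{r+1}$. For a small constant $\delta_0$ we obtain $|A(\delta_0)v|\ge c$, uniformly in $v$.

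*Step 3: continuation to coarse steps.* Let the columns of $Q$ be an orthonormal basis of $\theta^\perp$. Put

$$u(\delta)=\det\big(Q^\top A(\delta)^\top A(\delta)Q\big),$$

without complex conjugation. This function is holomorphic and bounded by $C$ on the $\rho/J$-neighborhood of $[0,\bar\Delta]$. Step 2 gives $u(\delta_0)\ge c$. By Lemma B.1, $u(\Delta)\ge c\eta^N$ outside a set of measure $\eta/2$, for a constant $N$.

For real $\Delta$, $u(\Delta)$ is the product of the squared singular values of $A(\Delta)Q$, and each is at most $C$. At these steps, therefore,

$$|A(\Delta)v|^2\ge c\eta^N|v|^2\qquad\text{for all }v\perp\theta.\tag{8}$$

*Step 4: conclusion.* Write $A=A(\Delta)$, $\bar\theta=\theta/|\theta|$ and $\hat v=\alpha\bar\theta+v$, with $v\perp\theta$. Then $|v|=\sin\angle(\hat v,\theta)$. Since $|\hat A\hat v|\le|\hat A\bar\theta|$,

$$|Av|\le|A\hat v|+|A\bar\theta|\le2|A\bar\theta|+2\|\hat A-A\|.$$

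Now (4), (7) and (8) give (6) with $\nu=N+1$. $\square$

**Theorem 3.2.** *Fix $n,d,V,\sigma,B,\lambda,\bar\Delta$, assume (N1) or (N2), and run Algorithm 1 with $k=3d-1$, $r=1$. There are $C,\nu$, depending only on these quantities, such that:*

*i) Let $T\ge1$, $|f|\le B$ and $|x|\le B$ on $[0,T^+]$, and let (2) hold. For each $\eta\in(0,1)$, every $\Delta\in(0,\bar\Delta]$ outside a set of measure at most $\eta$ satisfies*

$$\mathbb E\sin^2\angle(\hat v,f)\le C\eta^{-\nu}/T.$$

*ii) If one trajectory satisfies these hypotheses for all large $T$, then for almost every $\Delta\in(0,\bar\Delta]$ the same expectation is $O((\log T)^{2\nu}/T)$ along the horizons $T=2^j$.*

*Proof.* We check the hypotheses of Proposition 3.1, with a larger $B$.

Let $B'$ bound every $|f_i|$ on the complex polydisc of radius $B+1$. By Cauchy's existence theorem, $x$ extends holomorphically to the $1/B'$-neighborhood of $[0,T^+]$ and stays in that polydisc. This gives a). The noise assumptions give b). Since $|[f,g](x)|\le C|f||g|$, condition (2) bounds $|f|$ from below.

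Let $g\perp f$ be a unit field of $V$, identified with its coordinate vector. Consider

$$\Psi[x]=\sum_{i=1}^n[f,g]_i(x)\,\big(\dot x_i-f_i(x)\big).\tag{9}$$

The bracket has degree at most $2d-1$. So $\Psi$ is a combination of monomials of type $(3d-1,1)$, with coefficients bounded by $C$.

Apply $D_g$ by the product rule. The second factor in (9) vanishes on the trajectory, so only its variation contributes. That variation is

$$\tfrac{d}{dt}g_i(x)-\nabla f_i(x)\cdot g(x)=[f,g]_i(x).$$

Hence $D_g\Psi=|[f,g](x)|^2$, and (2) gives $\lambda\le C\mathcal N(g)$. This proves c), and i) follows.

For ii), take $\eta=j^{-2}$ at $T=2^j$ and apply the Borel–Cantelli lemma to Lebesgue measure on the steps. $\square$

The exceptional set depends on the trajectory. If $\Delta$ is drawn once, uniformly from any fixed interval, part i) gives an error $O_P(T^{-1/2})$ uniformly over all trajectories satisfying the hypotheses.

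#### 3.3.2 Sharpness

**Proposition 3.3.** *Let $V$ contain all fields of degree at most $d$, let $f$ be nonconstant, and let the noise be $N(0,\sigma_0^2I)$ with $\sigma_0>0$.*

*i) For large $M$, every estimator from $M$ samples has $\mathbb E\sin^2\angle\ge c_f\sigma_0^2/M$, either at $(f,x)$ or at a translate $(f(\cdot-h),x+h)$ with $|h|=\sigma_0/\sqrt M$.*

*ii) If $x$ is nonconstant with period $P$, then $f$ and $(1+P/\Delta)f$ produce the same data. If $\Delta$ is a multiple of $P$, even the line $\mathbb Rf$ is not identifiable.*

*Proof.* i) Choose $j$ with $\partial_jf\ne0$, and take $h$ along the $j$th axis. The field $\partial_jf$ has lower degree than $f$, so it is not parallel to $f$. The angle between $f$ and $f(\cdot-h)$ is thus at least $c_f|h|$ for small $h$. The two data laws have Kullback–Leibler divergence $1/2$. Le Cam's two-point bound gives the claim.

ii) The solution $x((1+P/\Delta)t)$ agrees with $x$ on the grid. If $\Delta$ is a multiple of $P$, every sampled state equals $z_0=x(0)$. The fields $s\,f(z_0+(z-z_0)/s)$, $s>0$, then give the same data. Their homogeneous parts of degree $j$ about $z_0$ scale as $s^{1-j}$. As $f(z_0)\ne0$ and $f$ is nonconstant, these fields are not proportional. $\square$

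These transformations preserve the hypotheses of Theorem 3.2, up to changes in $B$ and $\lambda$.

#### 3.3.3 Recovering the time unit

Periodicity is the obstruction in Proposition 3.3 ii). An aperiodic system has observables that vary arbitrarily slowly, and one-step integral matching is accurate for them at any $\Delta$. An eigenvalue problem finds such observables.

Let the $\xi_m$ be i.i.d. centered Gaussian with known covariance. For a polynomial $P$, put $\widetilde P(y)=\mathbb EP(y+\mathrm i\xi)$, so that $\mathbb E\widetilde P(z+\xi_m)=P(z)$. Write $L_g\phi=\nabla\phi\cdot g$. On polynomials $\phi$ of degree at most $K=\lceil\log\log T\rceil$, define

$$\hat N(\phi)=\sum_mw_T(m\Delta)\Big(\widetilde\phi(y_{m+1})\,\widetilde{L_{\hat v}\phi}(y_m)-\widetilde{\phi L_{\hat v}\phi}(y_m)\Big),$$

$$\hat D(\phi)=\Delta\sum_mw_T(m\Delta)\,\widetilde{(L_{\hat v}\phi)^2}(y_m)+T^{-1/4}|\phi|^2.$$

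Let $\hat\tau$ be a value of $\hat N/\hat D$ of largest modulus, or $0$ if $\hat D$ is not positive definite. Define the occupation measure $\mu_T$ by $\int\phi\,d\mu_T=\langle\phi(x)\rangle_T$.

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.2 ii), with this Gaussian noise. Suppose the support of every weak limit of $\mu_T$, as $T\to\infty$, contains a point that is neither an equilibrium nor periodic. Then, for almost every $\Delta>0$, $\hat\tau\hat v\to f$ in probability along $T=2^j$.*

The proof is in Appendix C.

## 4 APPLICATIONS

We write $\Phi_s$ for the flow of $f$. Since $\int|w_T(t-s)-w_T(t)|\,dt\le3|s|/T$, any weak limit of occupation measures of uniformly bounded solutions, with $T\to\infty$, is invariant under the flow. So is its support.

### 4.1 LEARNING GENERIC POLYNOMIAL DYNAMICS

We use a theorem of Jaoui (2023). For $n,d\ge2$, a field of degree $d$ on $\mathbb C^n$ whose coefficients avoid a countable union of proper algebraic sets is strongly minimal. In particular, it has no invariant algebraic subvariety of dimension strictly between $0$ and $n$. Hence no nonzero polynomial vanishes along a nonconstant solution.

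**Theorem 4.1.** *Let $n,d\ge2$, and let $V$ contain all fields of degree at most $d$. For Lebesgue almost every $f\in V$ and all $B,\kappa>0$, there are $\lambda,T_0>0$ such that (2) holds whenever*

$$T\ge T_0,\qquad|x|\le B\text{ on }[0,T],\qquad\langle|\dot x|^2\rangle_T\ge\kappa.$$

*Thus Theorem 3.2 applies to every bounded trajectory with $\liminf_T\langle|\dot x|^2\rangle_T>0$.*

*Proof.* Take $f$ satisfying both Jaoui's conclusion and that of Lemma D.1. If the claim fails, there are admissible solutions, horizons $T_j\to\infty$ and unit fields $g_j\perp f$ for which the left side of (2) tends to zero.

Along a subsequence, $g_j\to g$ and the occupation measures converge to an invariant measure $\mu$. Then

$$\int|f|^2d\mu\ge\kappa,\qquad\int|[f,g]|^2d\mu=0.$$

The support of $\mu$ therefore contains a nonconstant solution, along which $[f,g]$ vanishes. So $[f,g]=0$ identically, and Lemma D.1 gives $g\in\mathbb Rf$. This contradicts $|g|=1$ and $g\perp f$. $\square$

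### 4.2 LEARNING THE LORENZ63 SYSTEM

Let $f=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big)$. We use three known facts.

- Its attractor $\mathcal A$ contains the origin and is the support of an ergodic measure $\mu$. Time averages converge to $\mu$ for Lebesgue almost every initial state near $\mathcal A$ (Tucker, 2002; Araújo et al., 2009).
- Its periodic orbits in $\mathcal A$ are hyperbolic and dense in $\mathcal A$ (Arroyo and Pujals, 2007).
- It has no invariant algebraic surface (Llibre and Zhang, 2002).

**Corollary 4.2.** *For every polynomial library containing $f$, and almost every initial state near $\mathcal A$, the trajectory satisfies the hypotheses of Theorems 3.2 ii) and 3.4.*

*Proof.* Each irreducible component of the Zariski closure of $\mathcal A$ is invariant, so none is a surface. There are infinitely many periodic orbits in $\mathcal A$, since they accumulate at the origin. A real algebraic curve cannot contain them all. Thus no nonzero polynomial vanishes on $\mathcal A$.

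Suppose $\int|[f,g]|^2d\mu=0$. Then $[f,g]=0$, so $D\Phi_t\,g=g\circ\Phi_t$. On a hyperbolic periodic orbit, this forces $g$ to be parallel to $f$. Hence $f\times g$ vanishes on $\mathcal A$, and so identically.

The components of $f$ are coprime, so $g=Pf$ with $P$ polynomial. The relation $[f,g]=0$ becomes $L_fP=0$. By ergodicity, $P$ is constant on $\mathcal A$, hence everywhere.

The form $g\mapsto\int|[f,g]|^2d\mu$ is therefore positive definite on $V\cap f^\perp$. Convergence of time averages implies $\mu_T\to\mu$, by integration by parts. This gives (2) for large $T$. Finally, $\mathcal A$ contains a dense orbit, which is neither an equilibrium nor periodic. $\square$

## 5 EXTENSION TO PARTIAL OBSERVATIONS

Proposition 3.1 does not require the observed signals to form a closed system. Consider Lorenz96 on a ring of $n\ge7$ sites, with site-dependent coefficients:

$$\dot x_i=f_i(x)=a_ix_{i-1}x_{i+1}-b_ix_{i-2}x_{i-1}-c_ix_i+F_i.$$

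Only $x_1,\dots,x_7$ are observed. The errors are independent across sensors and times, centered, and of variance at most $\sigma^2$. Their laws are unknown. We apply Algorithm 1 to the signals $x_3,\dots,x_6$, with $k=7$ and $r=2$. The vector $\theta\in\mathbb R^{16}$ lists the coefficients of these four equations.

**Theorem 5.1.** *Let $T\ge1$. Suppose all coefficients, and all $x_i$ on $[0,T^+]$, are bounded in modulus by $B$, and that $|a_i|,|b_i|\ge1/B$. Assume the persistent excitation condition*

$$\langle P(x_1,\dots,x_7)^2\rangle_T\ge\kappa|P|^2\qquad\text{for all polynomials }P\text{ of degree at most }4.\tag{10}$$

*Then the conclusion of Proposition 3.1 holds, with $C,\nu$ depending only on $B,\kappa,\sigma,\bar\Delta$, and not on $n$.*

*Proof.* The holomorphic extension in the proof of Theorem 3.2 does not depend on $n$. The monomials contain no squares, so their measurements are unbiased with bounded variance. Also $|\theta|\ge1/B$. It remains to bound $\mathcal N$ from below. We may take $T$ large, since otherwise (6) is trivial.

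Identify $\theta$ with $f=(f_3,\dots,f_6)$. Let $g=(g_3,\dots,g_6)$ have the same form, with $|g|=1$ and $g\perp f$. Put $\epsilon=\mathcal N(g)+1/T$, and assume $\epsilon\le1$. Define the cubic polynomial

$$P_g=\sum_{j=3}^6\big(f_j\,\partial_jg_5-g_j\,\partial_jf_5\big).$$

*Step 1: $P_g$ is small.* Along the trajectory, $f_j=\dot x_j$ and

$$a_6\,x_5x_7=\dot x_6+b_6x_4x_5+c_6x_6-F_6,$$
$$b_4\,x_2x_3=a_4x_3x_5-c_4x_4+F_4-\dot x_4,$$
$$b_3\,x_1x_2x_3=a_3x_4\,(x_2x_3)+x_3(F_3-c_3x_3-\dot x_3).$$

These identities remove $x_1,x_2,x_7$ from each $x_3g_j$. So, along the trajectory, $x_3^2P_g$ equals a combination $\Psi_0$ of monomials of type $(5,1)$ in $x_3,\dots,x_6$, with bounded coefficients.

The functional $\Psi_0\cdot(\dot x_5-f_5)$ has type $(7,2)$. As for (9), its image under $D_g$ is $(x_3P_g)^2$. Condition (10) gives $|P_g|^2\le C\epsilon$.

*Step 2: the quadratic coefficients.* Subtract from $g$ the multiple of $f$ that cancels the coefficient of $x_4x_6$ in $g_5$. Write the result as

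$$h_i=\alpha_ix_{i-1}x_{i+1}-\beta_ix_{i-2}x_{i-1}+\ell_i(x_i),\qquad\alpha_5=0,$$

with $\ell_i$ affine. Then $1\le|h|\le C$ and $P_h=P_g$. Since $D_f\Psi=\frac d{dt}\Psi$, we have $\mathcal N(f)\le C/T$, and thus $\mathcal N(h)\le C\epsilon$. Expanding $P_h$ gives:

| Monomial | Coefficient in $P_h$ |
|---|---|
| $x_3x_5x_6$ | $-a_5\alpha_4$ |
| $x_2x_3x_6$ | $a_5\beta_4$ |
| $x_4x_5x_7$ | $-a_5\alpha_6$ |
| $x_4^2x_5$ | $a_5\beta_6$ |
| $x_3^2x_5$ | $b_5\alpha_4-a_4\beta_5$ |
| $x_2x_4^2$ | $b_5\alpha_3-a_3\beta_5$ |
| $x_1x_2x_4$ | $b_3\beta_5-b_5\beta_3$ |

Reading from top to bottom, all $\alpha_i$ and $\beta_i$ are $O(\sqrt\epsilon)$.

*Step 3: the affine coefficients.* Take $\Psi=\sum_{i=3}^6\int_0^{x_i}\ell_i$. Then

$$D_h\Psi=\sum_i\ell_i(x_i)h_i=\sum_i\ell_i(x_i)^2+O(\sqrt\epsilon).$$

By (10), $\sum_i|\ell_i|^2\le C\sqrt\epsilon$. Altogether, $1\le|h|^2\le C\sqrt\epsilon$. Hence $\epsilon\ge c$, and $\mathcal N(g)\ge c/2$ for large $T$. $\square$

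If every site is observed and every block satisfies (10), the $n$ blocks can be processed in parallel in $O(nM)$ operations. Replacing $\eta$ by $\eta/n$ bounds the expected worst squared error over blocks by $Cn(n/\eta)^\nu/T$. A horizon polynomial in $n$ therefore suffices for the whole ring.

## 6 LIMITATIONS AND FURTHER WORK

The constants are not explicit, and we report no experiments. In a mixing system, correlations between samples decay as the step grows, so the required horizon should increase rapidly with $\Delta$. Outside Section 5, we do not control its dependence on the dimension.

Theorem 3.4 gives no rate for the time unit. The rate $T^{-1/2}$ applies to $f$ itself, in probability, only when one nonzero coefficient is known.

Condition (2) excludes other library fields that commute with $f$, and so it excludes linear systems fitted with a full library. On long horizons it also excludes trajectories that converge to an equilibrium, for any library containing a field outside $\mathbb Rf$ that vanishes there. For Lorenz96, condition (10) is assumed rather than proved. Efficient weighting of the rows of $\hat A$, and selection of a small informative subset of them, remain open.

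## 7 CONCLUSION

On long bounded trajectories satisfying (2), solver-free identification does not need an interpolated path. At almost every sampling step, one linear system determines a polynomial vector field up to its time unit, at the parametric rate up to logarithmic factors. For generic nonlinear fields, it is enough that the trajectory keeps moving.

## REFERENCES

Anonymous. ODE parameter identification: an integral matching approach. Manuscript.

V. Araújo, M. J. Pacifico, E. Pujals, M. Viana. Singular-hyperbolic attractors are chaotic. *Trans. Amer. Math. Soc.*, 2009.

A. Arroyo, E. Pujals. Dynamical properties of singular-hyperbolic attractors. *Discrete Contin. Dyn. Syst.*, 2007.

J. Botvinick-Greenhouse, R. Martin, Y. Yang. Invariant measures in time-delay coordinates for unique dynamical system identification. *Phys. Rev. Lett.*, 2025.

N. Boullé, D. Halikias, S. Otto, A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

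S. Brunton, J. Proctor, J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 2016.

S. Chen, A. Shojaie, D. Witten. Network reconstruction from high-dimensional ordinary differential equations. *J. Amer. Statist. Assoc.*, 2017.

I. Dattner, C. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.*, 2015.

L. P. Hansen, J. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica*, 1995.

R. Jaoui. On the density of strongly minimal algebraic vector fields. arXiv preprint, 2023.

R. Keller, Q. Du. Discovery of dynamics using linear multistep methods. *SIAM J. Numer. Anal.*, 2021.

D. G. Kendall. On the number of lattice points inside a random oval. *Quart. J. Math.*, 1948.

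J. Llibre, X. Zhang. Invariant algebraic surfaces of the Lorenz system. *J. Math. Phys.*, 2002.

K. McGoff, S. Mukherjee, A. Nobel, N. Pillai. Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.*, 2015.

K. McGoff, S. Mukherjee, N. Pillai. Statistical inference for dynamical systems: a review. *Statist. Surv.*, 2015.

D. Messenger, D. Bortz. Weak SINDy: Galerkin-based data-driven model selection. *Multiscale Model. Simul.*, 2021.

P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics*, 1973.

H. Shapiro, R. Silverman. Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.*, 1960.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.*, 2002.

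J. Varah. A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Stat. Comput.*, 1982.

M. Wieck-Sosa, C. R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035, 2026.

Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. *IEEE Trans. Automat. Control*, 2024.

# SUPPLEMENTARY MATERIALS

## A QUADRATURE ERROR AVERAGED OVER THE STEP

**Lemma A.1.** *Let $T\ge1$. Let $h(t,\delta)$ be smooth on $[0,T]\times[0,\bar\Delta]$, with $h$, $\partial_th$, $\partial_\delta h$ and $\partial_t\partial_\delta h$ bounded by $b$. Then*

$$\int_0^{\bar\Delta}\Big|\Delta\sum_mw_T(m\Delta)h(m\Delta,\Delta)-\langle h(\cdot,\Delta)\rangle_T\Big|^2d\Delta\le C(\bar\Delta)\,b^2/T.$$

*Proof.* Let $u$ be Lipschitz with compact support, and put $\hat u(\omega)=\int u(t)e^{-\mathrm i\omega t}dt$. Poisson summation gives

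$$e_\Delta(u):=\Delta\sum_mu(m\Delta)-\int u=\sum_{\ell\ne0}\hat u(2\pi\ell/\Delta).$$

Substitute $\omega=2\pi\ell/\Delta$ and use Plancherel's identity:

$$\int_0^{\bar\Delta}|\hat u(2\pi\ell/\Delta)|^2d\Delta\le2\pi|\ell|\int_{|\omega|\ge2\pi|\ell|/\bar\Delta}\frac{|\hat u(\omega)|^2}{\omega^2}\,d\omega\le\frac{\bar\Delta^4\,\|u'\|_2^2}{4\pi^2|\ell|^3}.$$

Since $\sum_{\ell\neq0}|\ell|^{-3/2}<\infty$, the $L^2(0,\bar\Delta)$ norm of $\Delta\mapsto e_\Delta(u)$ is at most $C\|u'\|_2$.

Take $u_\delta=w_T\,h(\cdot,\delta)$. The time derivatives of $u_\delta$ and of $\partial_\delta u_\delta$ have $L^2$ norm at most $Cb/\sqrt T$. Moreover,

$$|e_\Delta(u_\Delta)|\le|e_\Delta(u_0)|+\int_0^{\bar\Delta}|e_\Delta(\partial_\delta u_\delta)|\,d\delta.$$

Minkowski's inequality concludes the proof. $\square$

## B SMALL VALUES OF ANALYTIC FUNCTIONS

The following estimate is standard. We include a proof for completeness.

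**Lemma B.1.** *Let $U$ be a connected complex neighborhood of $[0,\bar\Delta]$, and let $\delta_0\in U$. Let $u$ be holomorphic on $U$ and real on $[0,\bar\Delta]$, with $|u|\le b$ and $|u(\delta_0)|\ge1/b$. For every $\epsilon>0$, the set $\{\delta\in[0,\bar\Delta]:|u(\delta)|\le\epsilon\}$ has measure at most $C\epsilon^{1/N}$, where $C,N$ depend only on $U,\bar\Delta,\delta_0,b$.*

*Proof.* By Montel's theorem these functions form a compact family, which does not contain $0$. Hence there are $N\ge1$ and $c>0$ with $\max_{j\le N}|u^{(j)}(\delta)|\ge2c$ for all $u$ and all $\delta\in[0,\bar\Delta]$. Otherwise a limit function would vanish to infinite order at some point.

By Cauchy's estimates, $[0,\bar\Delta]$ splits into at most $C$ intervals, on each of which $|u^{(j)}|\ge c$ for some $j\le N$. We may assume $\epsilon<\min(c,1)$. If $j=0$, the set misses that interval.

Suppose $j\ge1$ and the set has measure $s>0$ in the interval. It then contains $j+1$ points at mutual distance at least $s/(j+1)$. Their divided difference gives

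$$c/j!\le(j+1)\,\epsilon\,\big((j+1)/s\big)^j,$$

so $s\le C\epsilon^{1/N}$. $\square$

## C PROOF OF THEOREM 3.4

*Step 1: replacing sums by integrals.* Choose $\tau=\pm|f|$ so that $|\hat v-f/\tau|\le\sqrt2\sin\angle(\hat v,f)$.

Expand $\hat N$ and $\hat D$ in the coefficients of $\phi$ and $\hat v$. This produces $K^{O(1)}$ sums built from corrected monomials of degree $O(K)$. Terms two or more indices apart are independent. Their variances, and the bounds $b$ of Lemma A.1 for their means, are at most $K^{O(K)}=T^{o(1)}$.

By Lemma A.1, Markov's inequality and Borel–Cantelli, for almost every $\Delta$ all their quadrature errors are at most $T^{-2/5}$ for large $T=2^j$. Fix such a $\Delta$ for which Theorem 3.2 ii) also holds. With probability tending to one, all their noise errors and $|\hat v-f/\tau|$ are at most $T^{-2/5}$ as well.

On this event, uniformly over $|\phi|=1$ and with $u(t)=L_f\phi(x(t))$,

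$$\frac{\hat N(\phi)}{\tau\hat D(\phi)}=\frac{\Delta^{-1}\int_0^\Delta\langle u(\cdot+s)\,u\rangle_T\,ds+O(T^{-1/3})}{\langle u^2\rangle_T+\tau^2T^{-1/4}+O(T^{-1/3})}.\tag{11}$$

In particular, $\hat D$ is positive definite for large $T$.

*Step 2: the range of the quotient.* Put $u_1=\sqrt{w_T}\,u$. Since $|\sqrt{w_T(t+s)}-\sqrt{w_T(t)}|\le\sqrt{6s}/T$,

$$\langle u(\cdot+s)\,u\rangle_T=\int u_1(t+s)u_1(t)\,dt+O(T^{-1/3}).$$

By Plancherel's identity, the numerator of (11) equals

$$\frac1{2\pi}\int\frac{\sin\omega\Delta}{\omega\Delta}\,|\hat u_1(\omega)|^2d\omega+O(T^{-1/3}).$$

The multiplier lies in $[-1/\pi,1]$, and $\|u_1\|_2^2=\langle u^2\rangle_T$. The term $\tau^2T^{-1/4}$ dominates the errors. So (11) lies in $[-1/\pi,1]$ for large $T$. It remains to show that its maximum tends to $1$.

*Step 3: slow observables.* It suffices to argue along a subsequence with $\mu_T\to\mu$. Norms and inner products below are those of $L^2(\mu)$. Fix a polynomial $\phi$ with $W=L_f\phi$ of nonzero norm. By invariance,

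$$(W\circ\Phi_s,W)=\|W\|^2-\tfrac12\|W\circ\Phi_s-W\|^2\ge\|W\|^2-\tfrac12s^2\|L_fW\|^2.$$

The limit of (11) at $\phi$ is therefore at least

$$1-\frac{\Delta^2}{6}\,\frac{\|L_f^2\phi\|^2}{\|L_f\phi\|^2}.$$

Let $z$ be a point of the support of $\mu$ that is neither an equilibrium nor periodic. For any $S>0$, there is a small transversal disc $\Sigma$ through $z$ such that $(y,t)\mapsto\Phi_t(y)$ maps $\Sigma\times(-S,S)$ diffeomorphically onto an open set. By invariance, $\mu$ has the form $\mu_0(dy)\,dt$ in these coordinates, with $z$ in the support of $\mu_0$.

Take $\phi=\chi(y)\psi(t/S)$, extended by zero. Here $\chi$ is a smooth bump on $\Sigma$ with $\chi(z)=1$, and $\psi$ is a fixed nonzero bump on $(-1,1)$. Then $\|L_f\phi\|>0$ and

$$\frac{\|L_f^2\phi\|}{\|L_f\phi\|}=\frac{\|\psi''\|_2}{S\,\|\psi'\|_2}.$$

Polynomials approximate $\phi$ in $C^2$ on compact sets, and $S$ is arbitrary. As $K\to\infty$, the maximum of (11) tends to $1$. Hence $\hat\tau/\tau\to1$ and $\hat\tau\hat v\to f$ in probability. $\square$

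## D GENERIC FIELDS HAVE NO OTHER COMMUTING FIELD

**Lemma D.1.** *Let $n,d\ge2$, and let $V$ contain all fields of degree at most $d$. For $f$ outside a proper algebraic subset of $V$, the only $g\in V$ with $[f,g]=0$ are the multiples of $f$.*

*Proof.* The minors of the map $g\mapsto[f,g]$ are polynomials in $f$, so one example suffices. Take $f_i=x_i^d+x_{i+1}$, with indices modulo $n$.

Let $g\ne0$ commute with $f$, and let $h$ be its homogeneous part of top degree. Then

$$\sum_jx_j^d\,\partial_jh_i=d\,x_i^{d-1}h_i.$$

Comparing degrees in $x_j$ shows that $h_i$ does not depend on $x_j$ for $j\ne i$. Hence $h_i=\gamma_ix_i^d$, and $g$ has degree exactly $d$.

Let $(m_{ij})$ be the matrix of the linear part of $g$. In $[f,g]_i$, the coefficient of $x_{i+1}^d$ is $m_{i,i+1}-\gamma_{i+1}$. The coefficient of $x_i^{d-1}x_{i+1}$ is $d(\gamma_i-m_{i,i+1})$. So all the $\gamma_i$ are equal. The field $g-\gamma_1f$ then commutes with $f$ and has degree less than $d$, so it is zero. $\square$
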